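# Weighted Independent Sets in Triangle-Free Inductive Graphs: Shearer's Constant Cannot Be Attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turán's bound extends to a weighted graph of total weight $W$ in the form $W/(d+1)$, where $d$ may be the weighted average degree, the inductiveness (degeneracy), or the weighted inductiveness. For triangle-free graphs, Shearer's bound $(1-o(1))W\ln d/d$ is known for the first parameter, and Martinsson and Steiner conjectured it for the second. We disprove this conjecture. For every large $d$, we construct a triangle-free $d$-inductive graph whose fractional chromatic number is at least $1.024\,d/\ln d$. The bound also fails, by a smaller constant factor, for the weighted inductiveness. In contrast, a randomized algorithm attains it in expectation, for both kinds of inductiveness, on triangle-free graphs in which any two vertices have at most $d^{o(1)}$ common neighbors.

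## 1 Introduction

A set of pairwise nonadjacent vertices is called independent. Many approximation algorithms for the weighted independent set problem rest on a lower bound for the maximum weight $\alpha_w$ of such a set in terms of the total weight $W$. The classical example is $\alpha_w\ge W/(\delta+1)$, where $\delta$ is the inductiveness. Kako, Ono, Hirata and Halldórsson [7] introduced the weighted average degree $\overline d_w$ and the weighted inductiveness $\delta_w$, and showed that either can replace $\delta$ in this bound.

Triangle-free graphs allow a logarithmic improvement [1]. For unweighted graphs of average degree $d$, Shearer [12] obtained independent sets of size $(1-o(1))n\ln d/d$. The corresponding weighted statement is

$$\alpha_w\ \ge\ (1-o(1))\,W\,\frac{\ln d}{d}. \tag{1}$$

When $d$ is the maximum degree, (1) follows from a coloring theorem of Kim [8] for girth at least five, and of Molloy [10] for all triangle-free graphs. When $d=\overline d_w$, it follows from the local Shearer bound of Martinsson and Steiner [9]. For $d=\delta$, the same authors proved (1) with the constant $1/4$ in place of $1$, settling a conjecture of Harris [5]. They conjectured that the constant $1$ is correct here as well. Allen, Dhawan and Noel [2] have since obtained sharp bounds for inductive graphs of high girth.

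We show that this conjecture is false. For every large $d$, there is a weighted triangle-free graph with $\delta\le d$ and

$$\alpha_w\le 0.977\,W\ln d/d.$$

There is also one with both $\delta\le d$ and $\delta_w\le d$ for which $\alpha_w\le 0.9998\,W\ln d/d$. Thus Turán's bound holds for all three parameters, while Shearer's holds only for $\overline d_w$.

We also prove (1) for both $\delta$ and $\delta_w$ on triangle-free graphs of codegree $d^{o(1)}$, which include all graphs of girth at least five. Hence the step from Kim's theorem to Molloy's has no counterpart for weighted inductive graphs: allowing 4-cycles makes the best leading constant strictly worse. We do not determine the best constant for triangle-free graphs.

Section 2 fixes notation. Section 3 constructs the counterexample, and Section 4 adapts it to the weighted inductiveness. Section 5 gives the algorithm for small codegree and a consequence for the LP relaxation.

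## 2 Preliminaries

### 2.1 Definitions

Graphs are finite and simple, and each vertex $v$ has a positive real weight $w_v$. Given an ordering of the vertices, the *right neighbors* of $v$ are its neighbors that come later.

The inductiveness $\delta(G)$ is the least $d$ for which some ordering gives every vertex at most $d$ right neighbors. The weighted inductiveness $\delta_w(G)$ is the least $d$ for which, in some ordering, the right neighbors of every $v$ have total weight at most $d\,w_v$. Optimal orderings can be found in polynomial time, and neither parameter increases when vertices are deleted [7]. The weighted average degree is $\overline d_w=\sum_v w_v\deg(v)/W$. The *codegree* of $G$ is the largest number of common neighbors of two distinct vertices.

We write $L=\ln d$, $x_+=\max(x,0)$ and $0\ln 0=0$. Every $o(1)$ term is bounded in absolute value by a function of $d$ alone that tends to zero.

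### 2.2 Fractional coloring and density

The fractional chromatic number $\chi_f(G)$ is the least $\chi$ such that some random independent set contains every vertex with probability at least $1/\chi$. By LP duality,

$$\chi_f(G)=\sup_w\ W/\alpha_w(G). \tag{2}$$

The conjecture of [9] states that $\chi_f(G)\le(1+o(1))d/\ln d$ for triangle-free graphs with $\delta(G)\le d$. By (2), this is equivalent to (1) for these graphs.

When an independent set $I$ is fixed, we define the *density* of a nonnegative measure $\nu$ on the vertices by

$$D(\nu)=\frac dL\,\nu(I).$$

In this scale, Shearer's bound corresponds to density $1$ for a probability measure.

## 3 Upper bound for the inductiveness

### 3.1 Previous results

Attaching a new vertex to every suitable tuple of old vertices is the idea behind Zykov's construction [13]. Related constructions give triangle-free $d$-inductive graphs of chromatic number $d+1$ [3], and Bradač, Fox, Steiner, Sudakov and Zhang [4] use a Zykov-type construction to study the fractional chromatic number of clique-free inductive graphs.

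Our building block, the tower, is of this kind. A single tower only limits the density to $1+o(1)$. We obtain a smaller constant by combining towers so that certain nonadjacent sets of vertices are forced to exclude each other.

In Sections 3 and 4 we assume that $d$ is a large multiple of $6$. Rounding $d$ down to such a multiple changes $\ln d/d$ by a factor $1+o(1)$.

### 3.2 Towers

Suppose that part of the graph has been built. A *seed* is a random sequence $S$ of existing vertices, of fixed length $s\ge0$. Let $1\le m\le d-s$, and put $\eta=d^{-2}$ and $J=d^4$. The *tower* with seed $S$ and parameter $m$ consists of $J$ layers of new vertices.

Start with $\mu_1=0$. Given a measure $\mu_j$ of mass at most $1$ on the layers below $j$, draw the following independently:

- a uniform *tag* from $\{1,\dots,d^4\}$;
- a copy of $S$;
- $m$ *inner entries*, each equal to $v$ with probability $\mu_j(v)$ and blank with the remaining probability.

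Layer $j$ has one vertex for each outcome of positive probability, and $\nu_j$ is the resulting distribution on the layer. The seed entries and inner entries of a vertex form its *list*. We join the vertex to every vertex in its list, and then set

$$\mu_{j+1}=(1-\eta)\mu_j+\eta\nu_j.$$

The *law* of the tower is $\nu=J^{-1}\sum_j\nu_j$. Summing the recurrence gives

$$\nu=\frac1J\sum_{j=1}^J\mu_j+d^{-2}\mu_{J+1}. \tag{3}$$

The graph itself is deterministic, and every new vertex has at most $d$ older neighbors. There may be triangles, which we remove in Lemma 2.

**Lemma 1.** *Let $I$ be an independent set, and let $q$ be the probability that $S$ avoids $I$. Put $x_j=\mu_j(I)$ and $t_j=\nu_j(I)$. Then*

$$D(\nu)\le\frac dm\Bigl(1+\frac{\ln q}{L}\Bigr)_+ +\frac2L, \tag{4}$$

$$\frac1J\sum_{j=1}^J t_jx_j\ge\nu(I)^2-3d^{-2}. \tag{5}$$

*Proof.* The list of a vertex of $I$ avoids $I$, so $t_j\le qe^{-mx_j}$. We may assume $q>0$, since otherwise $\nu(I)=0$.

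Let $x^*=\max(1/d,\ \ln(qd)/m)$. If $x_j\ge x^*$, then $t_j\le1/d\le x_j$, and so $x_{j+1}\le x_j$. If $x_j<x^*$, then $x_{j+1}\le x^*+\eta$. Hence $x_j\le x^*+\eta$ for all $j$. By (3), $\nu(I)\le x^*+2d^{-2}$, which gives (4).

Next, square the identity $x_{j+1}=x_j+\eta(t_j-x_j)$ and sum over $j$. This yields

$$0\le x_{J+1}^2\le2\eta\sum_{j=1}^Jx_j(t_j-x_j)+\eta^2J.$$

Let $\overline x$ be the average of $x_1,\dots,x_J$. It follows that

$$\frac1J\sum_jt_jx_j\ge\frac1J\sum_jx_j^2-\frac\eta2\ge\overline x^{\,2}-\frac\eta2.$$

By (3), $0\le\nu(I)-\overline x\le d^{-2}$, so $\overline x^{\,2}\ge\nu(I)^2-2d^{-2}$. This proves (5). □

### 3.3 Construction

Let $A$ be a tower with law $\nu_A$. We assume that its seed entries, if there are any, are independent, and that each takes any given value with probability at most $d^{-4}$. Put

$$r=\Bigl\lfloor\frac{d\ln2}{3L}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{L}{1+\ln2}\Bigr\rfloor,\qquad k'=\Bigl\lfloor\frac{3L}{10\ln2}\Bigr\rfloor.$$

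A *block* $B$ is a sequence of $3r$ independent samples from $\nu_A$. In this section $\mathbb E$ denotes expectation over $B$. The *gadget over $A$* consists of the following towers, added in this order.

1. The tower $C$ has $k$ independent blocks $B_1,\dots,B_k$ as its seed, and $m=\lfloor d/(1+\ln2)\rfloor$. Let $\nu_C$ be its law. For each possible block $B$, define
$$\nu_{C|B}=\frac1k\sum_{i=1}^k\nu_C(\,\cdot\mid B_i=B).$$
2. For each possible block $B$, the tower $Y_B$ has $d/3$ independent samples from $\nu_{C|B}$ as its seed, and $m=2d/3$.
3. For each possible block $B$, the tower $Z_B$ has $2d/3$ independent samples from $\nu_{Y_B}$ as its seed, and $m=d/3$.
4. An *extended block* is a random block $B$ followed by $2r$ independent samples from $\nu_{Z_B}$. The tower $U$ has $k'$ independent extended blocks as its seed, and $m=d/2$.

Since $3rk\le d\ln2/(1+\ln2)$ and $5rk'\le d/2$, all lists have length at most $d$. We have $\mathbb E\,\nu_{C|B}=\nu_C$, and we write $\nu_Y=\mathbb E\,\nu_{Y_B}$ and $\nu_Z=\mathbb E\,\nu_{Z_B}$.

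Call a vertex *bad* if its list contains two adjacent vertices.

**Lemma 2.** *Deleting the bad vertices from a graph built of towers leaves a triangle-free graph. The bad vertices have probability at most $1/d$ under each of $\nu_A,\nu_C,\nu_Y,\nu_Z,\nu_U$.*

*Proof.* The newest vertex of any triangle is bad, which proves the first assertion.

Two vertices are adjacent only if one is in the list of the other. Suppose that two entries are independent, and that each equals any given vertex with probability at most $d^{-4}$. They are then adjacent with probability at most $2d^{-3}$. Because of the tags, the bound $d^{-4}$ holds for every tower law, every $\mu_j$, and every $\nu_{C|B}$.

Fix a tower and a layer. In $A$, $C$, $Y_B$ and $Z_B$, all entries of the list are independent, so the estimate applies to every pair of entries.

In $U$, dependence arises only within an extended block, and in two ways. A sample from $Z_B$ depends on the entries of $B$, but there are no edges between $A$ and $Z_B$. Two samples from $Z_B$ may be dependent, but the estimate applies to them after conditioning on $B$.

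A union bound over at most $\binom d2$ pairs completes the proof. □

### 3.4 Independent sets in the gadget

Fix an independent set $I$ of the graph before any deletion. Let $a,c,y,z,u$ be the densities of $\nu_A,\nu_C,\nu_Y,\nu_Z,\nu_U$. Define three functions of the block by

$$f(B)=D(\nu_{C|B}),\qquad g(B)=D(\nu_{Y_B}),\qquad h(B)=D(\nu_{Z_B}).$$

Their means are $c$, $y$ and $z$. By (4), each of $c,y,z,u$ is at most $3+o(1)$.

A block is *hit* if it contains a vertex of $I$, and *missed* otherwise. Every vertex in the support of $\nu_{C|B}$ is adjacent to all of $B$. Hence $f=0$ on hit blocks.

The idea of the analysis is as follows. Suppose that $a,c,y,z$ are all close to $1$. Then about half of the blocks are missed. An entropy bound forces $f\approx2$ on most of them. By (4), the pair $(g,h)$ must then be close to $(1/2,\,2)$ on most missed blocks and to $(3/2,\,0)$ on most hit blocks. So $I$ behaves as if $Z_B$ were joined to $B$, although no such edge exists. This makes extended blocks unusually hard to avoid, and $u$ falls below $1$.

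We begin with the entropy bound.

**Lemma 3.** $\mathbb E[f\ln(f/2)]\le o(1)$.

*Proof.* We may assume $c>0$. Let $m$, $x_j$ and $t_j$ refer to the tower $C$. For a vertex of layer $j$ with blocks $B_1,\dots,B_k$, define

$$\Phi=e^{mx_j}\cdot\mathbf 1[\text{the inner entries avoid }I]\cdot\prod_{i=1}^k\frac{f(B_i)}c.$$

Within a layer, the blocks and the inner entries are independent. Since $\mathbb Ef=c$ and $(1-x_j)^m\le e^{-mx_j}$, the mean of $\Phi$ under $\nu_C$ is at most $1$.

Let $\nu'$ be $\nu_C$ conditioned on $I$. On the support of $\nu'$, the indicator equals $1$ and $\Phi>0$. The mean of $\Phi$ under $\nu'$ is at most $1/\nu_C(I)$. By Jensen's inequality, the mean of $\ln\Phi$ under $\nu'$ is at most $\ln(1/\nu_C(I))$.

Under $\nu'$, layer $j$ has probability $t_j/(J\nu_C(I))$. If the index $i$ is uniform, then the distribution of $B_i$ under $\nu'$ is that of a random block reweighted by $f/c$. Therefore

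$$k\,\mathbb E\Bigl[\frac fc\ln\frac fc\Bigr]+\frac{m}{J\nu_C(I)}\sum_jt_jx_j\le\ln\frac1{\nu_C(I)}.$$

Apply (5), substitute $\nu_C(I)=cL/d$, and multiply by $c$. Since $c\ln(1/c)\le1$, we obtain

$$k\bigl(\mathbb E[f\ln f]-c\ln c\bigr)+\frac{mL}d\,c^2\le cL+1+\frac3L.$$

Now divide by $k$. As $mL/(dk)\to1$, $L/k\to1+\ln2$ and $c$ is bounded,

$$\mathbb E[f\ln f]\le c\ln2+c(\ln c-c+1)+o(1)\le c\ln2+o(1).\qquad\square$$

**Lemma 4.** *If $a\le5/4$, then*

$$7c+6y\le9+8\cdot2^{-a}+o(1), \tag{6}$$

$$7c+6y+3z+(5\ln2)\,u\le6+4\ln2+20\cdot2^{-a}+o(1). \tag{7}$$

*Proof.* The probability that a block is missed is

$$\pi=(1-aL/d)^{3r}=2^{-a}+o(1).$$

We consider the towers in turn.

*The tower $C$.* For all $x\ge0$,

$$x\ln(x/2)-x+2\ge\tfrac34(x-3)_+. \tag{8}$$

Indeed, the left side is nonnegative. After subtracting $\frac34(x-3)$, it has its minimum at $x=2e^{3/4}$, with value $17/4-2e^{3/4}>0$.

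Apply (8) to $f$ on the missed blocks. Since $f$ vanishes on the other blocks, Lemma 3 gives

$$\mathbb E(f-3)_+\le\tfrac43(2\pi-c)+o(1). \tag{9}$$

*The towers $Y_B$.* The seed of $Y_B$ avoids $I$ with probability at most $e^{-fL/3}$. By (4), the function

$$\sigma=(3-f)_+-2g$$

is at least $-o(1)$ on every block. Using $(3-f)_+=3-f+(f-3)_+$ and (9), we get

$$-o(1)\le3\,\mathbb E\sigma\le9+8\pi-7c-6y+o(1). \tag{10}$$

This proves (6).

*The towers $Z_B$.* The seed of $Z_B$ avoids $I$ with probability at most $e^{-2gL/3}$. Since $2g\le3+o(1)$, inequality (4) gives $h\le3-2g+o(1)$.

On a hit block $f=0$, so there $h\le\sigma+o(1)$. As $\sigma\ge-o(1)$ on the missed blocks,

$$\mathbb E[h\,\mathbf 1_{\rm missed}]\ge z-\mathbb E\sigma-o(1). \tag{11}$$

*The tower $U$.* Let $q_0$ be the probability that an extended block avoids $I$. Since $0\le h\le3+o(1)$,

$$q_0=\mathbb E\bigl[\mathbf 1_{\rm missed}(1-hL/d)^{2r}\bigr]=\mathbb E\bigl[\mathbf 1_{\rm missed}\,4^{-h/3}\bigr]+o(1).$$

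By convexity, $4^{-x/3}\le1-x/4$ on $[0,3]$. Together with (10) and (11), this gives

$$12q_0\le12\pi-3z+3\,\mathbb E\sigma+o(1)\le9+20\pi-7c-6y-3z+o(1). \tag{12}$$

We also have $q_0\ge\pi/4-o(1)\ge2^{-13/4}-o(1)$, so $2+\frac35\log_2q_0>0$ for large $d$. The seed of $U$ avoids $I$ with probability $q_0^{k'}$. Hence (4) gives

$$u\le2+\tfrac35\log_2q_0+o(1).$$

Multiplying by $5\ln2$ and using $\ln x\le x-1$, we obtain

$$(5\ln2)\,u\le4\ln2+3\ln(4q_0)+o(1)\le4\ln2+12q_0-3+o(1).$$

Substituting (12) proves (7). □

### 3.5 Upper bound

**Theorem 1.** *For every sufficiently large $d$, there is a weighted triangle-free graph $G$ with $\delta(G)\le d$ and*

$$\alpha_w(G)\le\Bigl(\frac{26+4\ln2}{26+5\ln2}+o(1)\Bigr)W\,\frac{\ln d}d.$$

*In particular, $\alpha_w(G)\le0.977\,W\ln d/d$ and $\chi_f(G)\ge1.024\,d/\ln d$.*

*Proof.* Let $A$ be the tower with empty seed and $m=d$, and add the gadget over $A$. Assign the weights

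$$w=10\nu_A+7\nu_C+6\nu_Y+3\nu_Z+(5\ln2)\,\nu_U.$$

Consider any independent set. By (4), $a\le1+o(1)$. Convexity gives $2^{1-x}\le2-x$ on $[0,1]$, so $20\cdot2^{-a}\le20-10a+o(1)$. Now (7) yields

$$D(w)=10a+7c+6y+3z+(5\ln2)\,u\le26+4\ln2+o(1).$$

Let $G$ be obtained by deleting the bad vertices. The bound on $D(w)$ holds for all independent sets of $G$. By Lemma 2, $G$ is triangle-free and $W\ge(1-1/d)(26+5\ln2)$. Ordering the vertices from newest to oldest shows that $\delta(G)\le d$.

The numerical bounds follow from (2) and $(26+5\ln2)/(26+4\ln2)=1.02409\ldots$ □

## 4 Upper bound for the weighted inductiveness

To bound $\delta_w$, we order the vertices from oldest to newest. The right neighbors of $v$ are then the vertices whose lists contain $v$. Thus every vertex should occur in lists in proportion to its weight. We achieve this by chaining many gadgets, so that each tower $A$ uses the capacity left over by the preceding gadget.

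### 4.1 Construction

Write $\xi=\ln2$ and $K=1000$. On a gadget, define the measures

$$\begin{aligned}
\beta&=14\nu_C+12\nu_Y+3\nu_Z+5\xi\nu_U,\\
\ell&=(9\xi-2\xi^2-3)\nu_C+(6\xi-3)\nu_Y+(6-6\xi)\nu_Z+5\xi\nu_U.
\end{aligned}$$

All coefficients are positive, and $\ell$ has total mass $\Lambda=14\xi-2\xi^2<9$.

We build $d$ *generations*, each consisting of a tower $A$ and the gadget over it. Let $\ell_i$ be the measure $\ell$ of generation $i$, and put $\ell_0=0$. Every tower $A$ has $m=\lfloor(1-\Lambda/K)d\rfloor$. Its seed is empty in generation $1$. In generation $i>1$, its seed consists of $\lfloor\Lambda d/K\rfloor$ independent samples from $\ell_{i-1}/\Lambda$. These seeds meet the assumption of Section 3.3.

Each generation receives the weights $w=K\nu_A+\beta+\ell$. Its total weight is

$$W_0=K+\Lambda+29+5\xi<1042.$$

**Lemma 5.** *This weighted graph has $\delta_w\le d$.*

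*Proof.* For a class $T$ of vertices, let $R_T(v)$ be $1/d$ times the total weight of the vertices of $T$ whose lists contain $v$. This is at most $w(T)/d$ times the expected number of occurrences of $v$ in a random list of $T$. By (3), the inner entries of a tower with law $\nu$ contribute at most $m\nu(v)$ to that expectation. For generation $i$ we obtain the following bounds.

| Class $T$ | $w(T)$ | Upper bound on $R_T$ |
|---|---|---|
| $A$ | $K$ | $(K-\Lambda)\nu_A+\ell_{i-1}$ |
| $C$ | $(1+\xi)(11-2\xi)$ | $(11-2\xi)(\xi\nu_A+\nu_C)$ |
| all $Y_B$ | $9+6\xi$ | $(3+2\xi)(\nu_C+2\nu_Y)$ |
| all $Z_B$ | $9-6\xi$ | $(3-2\xi)(2\nu_Y+\nu_Z)$ |
| $U$ | $10\xi$ | $\xi(3\nu_A+2\nu_Z+5\nu_U)$ |

The last four bounds add up to $\Lambda\nu_A+\beta$. Summing over all generations gives $\sum_TR_T(v)\le w_v$ for every $v$, as required. □

### 4.2 Upper bound

**Theorem 2.** *For every sufficiently large $d$, there is a weighted triangle-free graph $G$ with $\delta(G)\le d$, $\delta_w(G)\le d$ and*

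$$\alpha_w(G)\le0.9998\,W\,\frac{\ln d}d.$$

*Proof.* Fix an independent set of the graph of Section 4.1, and put $e_i=D(\ell_i)$. Then $0\le e_i\le3\Lambda+o(1)$, so $|e_i-\Lambda|\le18$ for large $d$.

Consider generation $i$. The seed of its tower $A$ avoids the independent set with probability at most $\exp(-(e_{i-1}/K-o(1))L)$. Hence (4) gives

$$s:=K-e_{i-1}-(K-\Lambda)a\ge-o(1).$$

In particular, $a\le5/4$. Since $(K-\Lambda)(1-a)=s+e_{i-1}-\Lambda$, we also have

$$|1-a|\le\frac{s+18}{991}+o(1). \tag{13}$$

Add (6) and (7), and use $2^{1-a}\le1+|1-a|$. This gives

$$D(\beta)\le29+4\xi+14|1-a|+o(1).$$

The contribution of generation $i$ to $D(w)$ is therefore

$$\begin{aligned}
Ka+D(\beta)+e_i&=K-s+\Lambda a+D(\beta)+e_i-e_{i-1}\\
&\le W_0-\xi+23|1-a|-s+e_i-e_{i-1}+o(1)\\
&\le W_0-0.27+e_i-e_{i-1}+o(1).
\end{aligned}$$

The last step uses (13) and $23\cdot18/991<0.42$. The differences $e_i-e_{i-1}$ telescope, so

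$$D(w)\le d\,(W_0-0.27+o(1)).$$

Now delete the bad vertices. By Lemmas 2 and 5, the remaining graph is triangle-free, has $\delta_w\le d$, and has total weight at least $(d-1)W_0$. All lists have length at most $d$, so $\delta\le d$. Since $0.27/1042>0.0002$, the theorem follows. □

## 5 Graphs of small codegree

### 5.1 Previous results

Our examples contain many 4-cycles, because the seed entries of a vertex of $Y_B$ are all adjacent to the block $B$. We now show that large codegrees are necessary.

The algorithm below is the random process of Martinsson and Steiner [9] with a cutoff, and the change of measure in its analysis is also theirs. For the parameter $\delta$ and graphs of high girth, sharp bounds are due to [2], and we claim no novelty in that case. Our statement also covers $\delta_w$ and growing codegree.

### 5.2 Algorithm

Let $d$ be large, and let $G$ be triangle-free with $\min(\delta,\delta_w)\le d$ and codegree at most $t$, where $1\le t\le d/L^7$. Put

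$$\kappa=\frac1{tL^3},\qquad \tau=\ln(d/t)-6\ln L.$$

We first choose an ordering and numbers $p_v$. Let $P(v)$ denote the set of earlier neighbors of $v$.

- If $\delta\le d$, take an ordering with $|P(v)|\le d$ for all $v$, and set $p_v=\tau/d$.
- Otherwise, take an ordering that witnesses $\delta_w\le d$. Proceeding in this order, set $p_v=L^2/d$ if $p(P(v))\le\tau$, and $p_v=0$ if not.

In both cases $p_v\le L^2/d\le\kappa$, and $p(P(v))\le\tau$ whenever $p_v>0$.

Each vertex has an *intensity* $\lambda_v$, initially $p_v$. A vertex becomes *frozen* when its intensity exceeds $\kappa$, and its intensity never changes again.

We process the vertices in order, skipping the frozen ones. A vertex $u$ is selected with probability $1-e^{-\lambda_u}$. If it is selected, the intensities of its unfrozen right neighbors are set to $0$. If it is not, they are multiplied by $e^{\lambda_u}$.

The selected vertices form an independent set $I$. No intensity exceeds $\kappa e^\kappa\le2\kappa$.

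### 5.3 Lower bound

**Theorem 3.** *Let $G$ be triangle-free with $\min(\delta,\delta_w)\le d$ and codegree at most $t$, where $1\le t\le d/\ln^7d$. The expected weight of $I$ is at least*

$$(1-o(1))\,W\,\frac{\ln(d/t)-6\ln\ln d}d.$$

*In particular, (1) holds for these graphs when $t=d^{o(1)}$.*

*Proof.* We first show that

$$\sum_vw_vp_v\ge\frac{\tau W}{d(1+1/L)}. \tag{14}$$

This is clear for the first choice of $p$. For the second choice, every $v$ satisfies $p(P(v))+(d/L)p_v\ge\tau$. The ordering gives $\sum_vw_v\,p(P(v))\le d\sum_uw_up_u$. Multiplying the former inequality by $w_v$ and summing proves (14).

It remains to show that $\Pr[v\in I]\ge(1-o(1))p_v$. Fix $v$ with $p_v>0$. Consider a modified process in which the vertices of $P(v)$ always take the branch "not selected". Denote its probabilities and expectations by $\Pr'$ and $\mathbb E'$. Let $X$ be the sum of the intensities of the unfrozen vertices of $P(v)$ at their turns.

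Take a history up to the turn of $v$ in which no vertex of $P(v)$ is selected. Its true probability is $e^{-X}$ times its modified probability. If $X\le\tau+1$, then $p_ve^X\le e/(tL^4)\le\kappa$, so $v$ is unfrozen and has intensity $p_ve^X$. Thus

$$\Pr[v\in I]\ge\mathbb E'\bigl[e^{-X}(1-e^{-p_ve^X})\,\mathbf 1_{X\le\tau+1}\bigr]\ge(1-\kappa)\,p_v\,{\Pr}'[X\le\tau+1]. \tag{15}$$

Since $G$ is triangle-free, no vertex $u\in P(v)$ has a neighbor in $P(v)$. Hence $\lambda_u$ is a martingale in the modified process.

For distinct $u,u'\in P(v)$, the product $\lambda_u\lambda_{u'}$ changes in conditional expectation only at the turn of a common neighbor. There it grows by a factor of at most $e^\kappa$. Consequently $\mathbb E'[\lambda_u\lambda_{u'}]\le e^{t\kappa}p_up_{u'}$.

Let $X'=\sum_{u\in P(v)}\lambda_u$ at the turn of $v$, so that $X\le X'$. In the modified process, $X'$ has mean at most $\tau$ and variance at most

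$$2\kappa\tau+(e^{t\kappa}-1)\tau^2=O(1/L).$$

By Chebyshev's inequality, $\Pr'[X\le\tau+1]=1-O(1/L)$. The theorem follows from (14) and (15). □

### 5.4 Approximation ratio

As in [6, 7], these bounds carry over to the LP relaxation, which maximizes $\sum_vw_vx_v$ subject to $0\le x_v\le1$ and $x_u+x_v\le1$ for every edge $uv$.

**Corollary 1.** *On triangle-free graphs with $\min(\delta,\delta_w)\le d$ and codegree $d^{o(1)}$, the LP can be rounded in randomized polynomial time with ratio $(1/2+o(1))d/\ln d$ in expectation. On triangle-free graphs with $\delta\le d$, its worst-case integrality gap is at least $0.512\,d/\ln d$ for large $d$.*

*Proof.* Take a half-integral optimal solution [11]. Keep the vertices of value $1$, and apply Theorem 3 to the subgraph induced by the vertices of value $1/2$. This gives the first assertion. For the second, take the graph of Theorem 1 and the feasible solution $x\equiv1/2$. □

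## 6 Conclusion

We showed that Shearer's bound, with its leading constant, extends neither to the inductiveness nor to the weighted inductiveness of weighted triangle-free graphs. In particular, the conjecture of Martinsson and Steiner is false. The bound does hold for both parameters when the codegree is $d^{o(1)}$.

By Theorem 1 and [9], the largest fractional chromatic number of a triangle-free $d$-inductive graph lies between $1.024\,d/\ln d$ and $(4+o(1))d/\ln d$ for large $d$. We have not optimized the construction, and the true constant remains open. Our weights are far from uniform, so the construction does not decide whether (1) holds with $d=\delta$ for unweighted triangle-free graphs.
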